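# Hidden Copositivity and the Degree of a Complementarity Problem

Claude

*Autonomous unpublished manuscript*

For a multifunction $F:\mathbb R^n_+\rightrightarrows\mathbb R^n$ and $q\in\mathbb R^n$, the multivalued complementarity problem (MCP) asks for
$$x\ge0,\ y\in F(x):\quad y+q\ge0,\quad \langle y+q,x\rangle=0.$$
Its existence theory has been extended from copositive mappings to ever larger classes. We ask which problems become copositive when variables are added, the new mapping being the same for all $q$. Let $F$ be upper semicontinuous with nonempty compact convex values, and let its solutions be bounded for bounded $q$. We prove that the MCP is the projection of a strictly copositive coercive problem if and only if its degree is $\pm1$. For any other degree, no continuous reformulation has the a priori bound on which the methods of Eaves and Lemke rest. For an arbitrary matrix, with $q$ in a polyhedral cone with nonempty interior, a greatest common divisor $\delta$ of degrees plays the same role: a linear reformulation by a nonnegative matrix with unit diagonal exists if and only if $\delta=1$. For $\delta>1$, the least number of rows failing to be nonnegative with positive diagonal entry, in a linear reformulation by an $\mathbf R_0$-matrix of nonzero degree, is $(1+o(1))\log_2\delta$. For rational linear problems without secondary rays, a nonnegative reformulation is found in polynomial time. In general none of polynomial encoding length exists, unless the polynomial hierarchy collapses.

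*Keywords:* Complementarity problem, copositive multifunction, topological degree, asymptotic analysis, extended formulation

*2020 Mathematics Subject Classification:* 90C33, 47H11, 49J53

## 1. Introduction, notation and basic definitions

Let $F:\mathbb R^n_+\rightrightarrows\mathbb R^n$ be *cusco*, that is, upper semicontinuous with nonempty compact convex values. For $q\in\mathbb R^n$ we study the problem
$$x\ge0,\ y\in F(x):\quad y+q\ge0,\quad \langle y+q,x\rangle=0, \tag{1}$$
and write $\mathcal S(q,F)$ for the set of its solutions $x$. Existence is easiest when $F$ is strictly copositive and coercive. The simplest instance is a nonnegative matrix with unit diagonal.

A long line of work has weakened this hypothesis. It runs from Lemke [18], Eaves [7], Karamardian [17] and García [12] to the multivalued theory of Gowda and Pang [14] and of Flores-Bazán and López [11]. Flores-Bazán [10] compares $F$ at infinity with a re-scaling function, possibly of slow growth, and obtains existence for classes that are neither copositive nor homogeneous. Degree theory provides another sufficient condition, namely a priori bounds together with a nonzero degree [4, 13, 16].

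Copositivity, however, is a property of a formulation, and a problem may acquire it when variables are added. We therefore ask how far beyond copositivity these theorems really go, and what lies beyond them. For a single $q$ the question is empty, since a known solution can be written into the new problem. It has content when the new mapping is fixed.

**Definition 1.1.** Let $Q\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $H:\mathbb R^m_+\rightrightarrows\mathbb R^m$ be cusco. A *reformulation of $F$ into $H$ over $Q$* is a pair of continuous maps $a:Q\to\mathbb R^m$, $b:Q\times\mathbb R^m_+\to\mathbb R^n$ such that
$$b\big(q,\mathcal S(a(q),H)\big)\subseteq\mathcal S(q,F)\quad\forall\,q\in Q.$$
It is *exact* if equality holds. It is a *linear lift* if $a(q)=Aq$ and $b(q,z)=Bz$ for matrices $A,B$.

We say that $H$ has property (E) when its solutions stay bounded as positive multiples of a fixed vector $d>0$ are added to the constant term (Definition 2.3). Under this hypothesis a truncation of the orthant yields a solution. For matrices it says that Lemke's method has no secondary ray. Our results are as follows.

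- Suppose that the solutions of (1) are bounded for bounded $q$. Then $F$ has a reformulation over $\mathbb R^n$ into a problem with (E) if and only if $\deg F=\pm1$. In that case it has an exact one into a single-valued, strictly copositive, coercive mapping, with $a$ affine and $b$ a coordinate projection (Theorem 4.2). Re-scaling functions of slow growth are what makes the construction work.
- The problems in Theorems 4.5, 4.7, 4.10 and 5.2 of [10] have strictly copositive reformulations over every closed convex set of vectors $q$ to which those existence results apply (Proposition 2.5 and Theorem 4.1).
- Let $M$ be any matrix and $Q$ a polyhedral convex cone with nonempty interior. Then $M$ has a linear lift over $Q$ into a nonnegative matrix with unit diagonal if and only if a certain integer $\delta(M,Q)$ equals one (Corollary 5.6). For $\delta>1$, about $\log_2\delta$ rows of another kind are necessary and sufficient for a lift of nonzero degree (Corollary 5.7).
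- For rational matrices without secondary rays, the nonnegative lift is computable in polynomial time. For general matrices of degree $\pm1$ it cannot have polynomial encoding length unless the polynomial hierarchy collapses (Section 6).

The closest earlier results concern reductions. Adler and Verma [1] reduce a Lemke-verified linear problem, under a nondegeneracy assumption, to a bimatrix game whose matrix depends on $q$. Eaves and Lemke [8] relate piecewise linear systems to linear complementarity, and Mehta [20] simulates piecewise linear fixed point problems by complementarity problems and bimatrix games. Lemma 5.3 adapts that simulation so that $q$ enters only the constant term, and linearly. Basu, Ryan and Sankaranarayanan [2] characterize the sets representable by linear complementarity constraints. Levy [19] shows that semi-algebraic fixed point correspondences are projections of Nash equilibrium correspondences. The obstruction in Section 3 is in the spirit of Dold's fixed point transfer [6]. To our knowledge, the characterizations above are new.

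Section 2 relates truncations to families of degree one, and Section 3 proves the obstruction. Sections 4 and 5 construct the reformulations in the multivalued and linear cases. Section 6 deals with their size.

We use the following notation.

- $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the maximum norm, and $\mathbf 1$ the vector of ones. Also $\xi^+=\max\{\xi,0\}$ and $\xi^-=(-\xi)^+$.
- $F$ is *copositive* if $\langle x,y\rangle\ge0$ for $y\in F(x)$, and *strictly copositive* if the inequality is strict for $x\ne0$.
- The *normal map* of $F$ is $\Phi_F(\xi)=F(\xi^+)-\xi^-$. The solutions of (1) are the vectors $\xi^+$ with $0\in\Phi_F(\xi)+q$.
- $F$ is *proper* if $\mathcal S(\cdot,F)$ is bounded on bounded sets. Then $\deg F$ is the degree [3] of $\Phi_F$ at $0$ on a large ball.
- A matrix $M$ is proper exactly when it is in $\mathbf R_0$, that is, $\mathcal S(0,M)=\{0\}$. Its degree is the sum of $\operatorname{sgn}\det M_{\alpha\alpha}$ over the supports $\alpha$ of the solutions, for any $q$ whose solutions are strictly complementary with nonsingular $M_{\alpha\alpha}$ [4, Chapter 6]. The empty matrix has degree one.
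- A map is *conewise linear* if it is continuous and is linear on each of finitely many polyhedral cones covering the space.

Besides homotopy invariance, we need three classical facts.

- *Product formula* [5, §5]. For continuous maps, a bounded open set $\Omega$ and $0\notin\Lambda(\Theta(\partial\Omega))$, one has $\deg(\Lambda\circ\Theta,\Omega,0)=\sum_O\deg(\Theta,\Omega,O)\deg(\Lambda,O,0)$. The sum runs over the bounded components $O$ of the complement of $\Theta(\partial\Omega)$.
- *Hopf's theorems* [15, Chapter 5]. A self-map of a sphere of degree one is homotopic to the identity. A zero-free map into $\mathbb R^\nu$, defined on the boundary of a compact connected $\nu$-manifold in $\mathbb R^\nu$, $\nu\ge2$, has a zero-free extension if its total degree is zero.
- *Approximate selection* [5, §24]. Every neighbourhood of the graph of a cusco mapping on a compact metric space contains the graph of a continuous map.

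## 2. Truncations and families of degree one

Throughout, $Q$ is nonempty, closed and convex.

**Definition 2.1.** A *family of degree $D$* over $Q$ is a cusco mapping $\Psi:Q\times\mathbb R^r\rightrightarrows\mathbb R^r$ whose zero set $Z=\{(q,y):0\in\Psi(q,y)\}$ is bounded over bounded subsets of $Q$, and such that $\Psi(q,\cdot)$ has degree $D$ on large balls.

**Lemma 2.2.** *Let $\Psi$ be a family of degree $D$ with zero set $Z$.*

(a) *There is a continuous map $g$ with zero set $Z$ such that $\langle g(q,y),w\rangle>0$ whenever $(q,y)\notin Z$ and $w\in\Psi(q,y)$. In particular, $g$ is a family of degree $D$.*

(b) *If $D=\pm1$, there are a continuous map $h:Q\times\mathbb R^r\to\mathbb R^r$ and a continuous nondecreasing function $\rho\ge1$ such that $|h(q,y)|\le\rho(|q|)$ and $Z=\{(q,y):y=h(q,y)\}$.*

**Proof.** (a): At a point outside $Z$, some vector has positive inner product with every element of $\Psi(q,y)$. By upper semicontinuity it works nearby. A partition of unity and normalization give a continuous unit field $g_0$ with this property outside $Z$. Put $\mu=\min\{1,\operatorname{dist}(\cdot,Z)\}$ and $g=\mu g_0$, with $g=0$ on $Z$. The linear homotopy between $g$ and $\Psi$ has no zero outside $Z$.

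(b): After composing $g_0$ with a reflection if necessary, its degree is one. Choose a continuous $\rho_0>0$ on $Q$ with $|y|<\rho_0(q)$ on $Z$. Since $Q$ is contractible, Hopf's theorem shows that the map $(q,\theta)\mapsto g_0(q,\rho_0(q)\theta)$, $|\theta|=1$, is homotopic to $(q,\theta)\mapsto\theta$.

Redefine $g_0$ by this homotopy on the shell $\rho_0(q)\le|y|\le2\rho_0(q)$, and by $y/|y|$ beyond it. Modify $\mu$ on the same shell, keeping it positive, so that $\mu=|y|$ beyond it. Then $h=y-\mu g_0$ has the required fixed points and vanishes for $|y|\ge2\rho_0(q)$. Hence it is bounded for bounded $q$. □

**Definition 2.3.** A cusco mapping $H$ has *property* (E) on $P\subseteq\mathbb R^m$ if, for some $d>0$, the sets
$$E(p)=\bigcup_{\tau>0}\mathcal S(p+\tau d,H)$$
are uniformly bounded for $p$ in each compact subset of $P$.

**Lemma 2.4.** *Let $H$ have* (E) *on $P$, and let $a:Q\to P$ be continuous. There is a family of degree one over $Q$ all of whose zeros $(q,\zeta)$ satisfy $\zeta^+\in\mathcal S(a(q),H)$. If $\mathcal S(\cdot,H)$ is bounded on compact subsets of $P$, the family can be chosen so that every solution arises in this way.*

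**Proof.** Choose a continuous $\sigma(q)>0$ with $\langle d,z\rangle<\sigma(q)$ for $z\in E(a(q))$. Under the last assumption, require the same for $z\in\mathcal S(a(q),H)$. Let $\Pi_q$ be the projection onto $\{z\ge0:\langle d,z\rangle\le\sigma(q)\}$, and put
$$\Psi(q,\zeta)=H(\Pi_q\zeta)+a(q)+\zeta-\Pi_q\zeta.$$
Since $\Psi(q,\zeta)-\zeta$ is bounded for bounded $q$, this is a family of degree one.

At a zero, let $z=\Pi_q\zeta$. Then $\zeta-z=\tau d-w$, where $w\ge0$, $\langle w,z\rangle=0$, $\tau\ge0$, and $\tau=0$ unless $\langle d,z\rangle=\sigma(q)$. Moreover $w\in H(z)+a(q)+\tau d$. The choice of $\sigma$ forces $\tau=0$, so $z=\zeta^+$ is a solution. Conversely, a solution $z$ with slack $w$ and $\langle d,z\rangle\le\sigma(q)$ gives the zero $\zeta=z-w$. □

We recall the classes of [10]. Fix $d>0$ and a positive function $c$ with $c(t)\to+\infty$. Let $F_c^\infty(v)$ be the set of limits of $y^j/c(\lambda_j)$, where $\lambda_j\uparrow+\infty$, $x^j/\lambda_j\to v$ and $y^j\in F(x^j)$. Put $\Delta_d=\{v\ge0:\langle d,v\rangle=1\}$.

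- $F$ is *$c$-asymptotically bounded* if all such sequences $y^j/c(\lambda_j)$ with $v\in\Delta_d$ are bounded, and *$c$-negligible* if they all tend to zero.
- $F_c^\infty\in\mathbf G(d)$ if $\mathcal S(\tau d,F_c^\infty)=\{0\}$ for all $\tau>0$.
- $F\in\mathbf T$ if, whenever $v\in\Delta_d$, $0\le w\in F_c^\infty(v)$, $\operatorname{supp}v\subseteq\alpha$ and $w_\alpha=0$, one has $\langle v,y\rangle\ge0$ for all $y\in F(x)$ with $x\ne0$ and $\operatorname{supp}x\subseteq\alpha$. The class $\tilde{\mathbf T}$ is defined with $\langle x,y\rangle\ge0$ instead.
- $G$ is *zero-subhomogeneous* if $G(\lambda x)\subseteq G(x)$ for all $\lambda>0$.

For a set $K$, let $K^*$ be its dual cone, and let $K^\#$ consist of the $p$ with $\langle p,v\rangle>0$ for all nonzero $v\in K$. The next proposition is the argument of [10, Lemma 3.1] with a varying constant term.

**Proposition 2.5.** *Let $F,G$ be cusco, with $F$ $c$-asymptotically bounded and $F_c^\infty\in\mathbf G(d)$. Put $K=\mathcal S(0,F_c^\infty)$. Then $F+G$ has* (E) *on $P$ in each of the following cases:*

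(a) *$K=\{0\}$, $G$ is $c$-negligible, and $P=\mathbb R^n$;*

(b) *$F\in\tilde{\mathbf T}$, $G$ is copositive and $c$-negligible, and $P=K^\#$;*

(c) *$F\in\mathbf T$, $G$ is copositive and zero-subhomogeneous, and $P=K^\#$, or $P=K^*$ if $G$ is strictly copositive;*

(d) *$F\in\mathbf T$, $G=0$, and $P=K^*$.*

*In cases* (a)–(c), *$\mathcal S(\cdot,F+G)$ is also bounded on compact subsets of $P$.*

**Proof.** Otherwise there are $p^j\to p\in P$, $y^j\in F(x^j)$, $r^j\in G(x^j)$ and $\tau_j\ge0$, with $\tau_j>0$ in case (d), such that
$$w^j=y^j+r^j+p^j+\tau_jd\ge0,\qquad\langle w^j,x^j\rangle=0,\qquad\sigma_j=\langle d,x^j\rangle\uparrow+\infty.$$
We may assume that all $x^j$ have the same support $\alpha$, that $x^j/\sigma_j\to v$, and that $y^j/c(\sigma_j)\to w\in F_c^\infty(v)$. In case (c) we have $r^j\in G(x^j/\sigma_j)$, so we may also assume $r^j\to r\in G(v)$. In all cases $r^j/c(\sigma_j)\to0$.

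As $w^j_\alpha=0$, the quotients $\tau_j/c(\sigma_j)$ converge to some $\tau\ge0$. The vector $w+\tau d$ is nonnegative and vanishes on $\alpha$. Hence $\tau=0$ and $0\ne v\in K$, which is impossible in case (a).

In case (b), $0=\langle w^j,x^j\rangle\ge\langle p^j,x^j\rangle$. Thus $\langle p,v\rangle\le0$, a contradiction. In the other two cases,
$$0=\langle w^j,v\rangle\ge\langle r^j+p^j,v\rangle+\tau_j.$$
In case (c) this gives $\langle r+p,v\rangle\le0$, and in case (d) it gives $\tau_j\le0$. Both are contradictions. □

For matrices, the uniformity in (E) is automatic.

**Lemma 2.6.** *For a matrix $M$ and $d>0$ there is $R_*$ with the following property. Let $\tau\ge0$ and $x\in\mathcal S(q+\tau d,M)$, with $\langle d,x\rangle>R_*\|q\|$. Then $E(q)\cup\mathcal S(q,M)$ is unbounded, and $E(q)$ is unbounded if $\tau>0$. For rational data, $R_*$ can be computed in polynomial time.*

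**Proof.** Let $\alpha=\operatorname{supp}x$. Consider the polyhedron of pairs $(x',\tau')\ge0$ with $\operatorname{supp}x'\subseteq\alpha$ for which $Mx'+q+\tau'd$ is nonnegative and vanishes on $\alpha$. By Cramer's rule its vertices satisfy $\langle d,x'\rangle\le R_*\|q\|$, with $R_*$ independent of $q$ and $\alpha$ and given by the usual determinant bound. So the polyhedron has a recession direction $(v,\sigma)\ge0$ with $v\ne0$. The half-line from $(x,\tau)$ in this direction proves the claim. □

Thus a matrix has (E) on $P$ exactly when, for some $d>0$, no $q\in P$ admits such a half-line with $\tau>0$. These are the secondary rays of Lemke's method.

## 3. A divisibility obstruction

We say that a family over $Q$ with zero set $Z$ *solves $F$* if there is a continuous $b:Z\to\mathbb R^n$ with $b(q,y)\in\mathcal S(q,F)$ on $Z$. By Lemma 2.2(a), we may take the family to be a continuous map $g$.

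**Theorem 3.1.** *Let $F$ be cusco and proper. If a family of degree $D$ over $\mathbb R^n$ solves $F$, then $D$ is a multiple of $\deg F$.*

**Proof.** Let $\Phi=\Phi_F$. Lemma 2.2(a) gives a continuous $\gamma:\mathbb R^n\to\mathbb R^n$ with the same zeros and degree as $\Phi$, such that $\langle\gamma(\xi),w\rangle>0$ for $w\in\Phi(\xi)$ when $\xi$ is not a zero. Choose $\rho$ so that all zeros satisfy $|\xi|<\rho$. Then choose $R$ so that $|w|<R$ whenever $w\in\Phi(\xi)$ and $|\xi|\le\rho$.

On the compact set $Z_R=\{(q,y)\in Z:|q|=R\}$ define, with $x=b(q,y)$,
$$\Xi(q,y)=\{x-w:\ w\in F(x)+q,\ w\ge0,\ \langle w,x\rangle=0\}.$$
This mapping is cusco. Each $\xi\in\Xi(q,y)$ satisfies $-q\in\Phi(\xi)$, and therefore
$$|\xi|>\rho,\qquad\langle\gamma(\xi),-q\rangle>0. \tag{2}$$
These conditions are open. By approximate selection, some continuous $\beta$ on $Z_R$ satisfies (2) with $\xi=\beta(q,y)$. Extend $\beta$ continuously to $\mathbb R^n\times\mathbb R^r$.

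Let $\Omega=\{|q|<R\}\times\{|y|<R'\}$, where $R'$ exceeds $|y|$ for every zero of $g$ with $|q|\le R$. On $\partial\Omega$, the map $g$ vanishes only on $Z_R$. By (2), the linear homotopy between $(\gamma\circ\beta,g)$ and $(-q,g)$ has no zero on $\partial\Omega$. Both maps thus have degree $(-1)^nD$.

Put $\Theta=(\beta,g)$. Again by (2), $\Theta(\partial\Omega)$ misses the connected set $\{|\xi|\le\rho\}\times\{0\}$, which contains all zeros of $\gamma\times\mathrm{id}$. The product formula gives
$$(-1)^nD=\deg(\Theta,\Omega,0)\,\deg F.\qquad\square$$

For single-valued mappings, properness need not be assumed and $Q$ may be smaller. Let $F$ be single-valued, let $\operatorname{int}Q\ne\emptyset$, and put
$$U=\{\xi:-\Phi_F(\xi)\in\operatorname{int}Q\}.$$
Call a connected component $V$ of $U$ *proper* if $\{\xi\in V:-\Phi_F(\xi)\in C\}$ is bounded for every compact $C\subseteq\operatorname{int}Q$. The degree $d_V$ of $\Phi_F+q$ on such a component does not depend on $q\in\operatorname{int}Q$. Define
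$$\delta(F,Q)=\gcd\{d_V:\ V\text{ a proper component of }U\},$$
with $\gcd\emptyset=0$. In particular, $\delta(F,\mathbb R^n)$ equals $|\deg F|$ if $F$ is proper, and zero otherwise.

**Theorem 3.2.** *Let $F$ be single-valued and continuous, and let $\operatorname{int}Q\neq\emptyset$. If a family of degree $D$ over $Q$ solves $F$, then $D$ is a multiple of $\delta(F,Q)$. If $Q=\mathbb R^n$ and $D\ne0$, then $F$ is proper and every $x\in\mathcal S(q,F)$ equals $b(q,y)$ for some $(q,y)\in Z$.*

**Proof.** On $Z$ put $\beta=b-F(b)-q$, so that $\beta^+=b$ and $\Phi_F(\beta)=-q$. Extend $\beta$ continuously, and consider $\Theta=(\beta,g)$ on $\operatorname{int}Q\times\mathbb R^r$.

If $\Theta(q,y)=(\xi,0)$, then $(q,y)\in Z$ and $q=-\Phi_F(\xi)$. So compact subsets of $U\times\{0\}$ have compact preimages. The degree of $\Theta$ at $(\xi,0)$ is therefore defined for $\xi\in U$, and takes a constant value $e_V$ on each component $V$. If $e_V\ne0$, every $\xi\in V$ equals $\beta(q,y)$ for some $(q,y)\in Z$ with $q=-\Phi_F(\xi)$. In that case $V$ is proper.

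Fix $q_0\in\operatorname{int}Q$. Let $\Omega$ be the product of a small ball around $q_0$ and a ball containing in its interior all zeros of $g$ over the closure of the first. Put $\Lambda(\xi,\eta)=(\Phi_F(\xi)+q_0,\eta)$. The maps $\Lambda\circ\Theta$ and $(q_0-q,g)$ have the same second component and agree where it vanishes. Both thus have degree $(-1)^nD$ on $\Omega$.

All $\Theta$-preimages of zeros of $\Lambda$ lie over $q_0$, hence in $\Omega$. Grouping these zeros by components of $U$, the product formula gives the finite sum
$$(-1)^nD=\sum_{e_V\ne0}e_V\,d_V.$$
This proves divisibility. If $Q=\mathbb R^n$, the only component is $V=\mathbb R^n$, and $D\ne0$ forces $e_V\ne0$. The last assertion follows. □

**Remark 3.3.** Let $(a,b)$ be a reformulation of $F$ into $H$ over $Q$. If $H$ has (E) on $a(Q)$, Lemma 2.4 provides a family of degree one that solves $F$. If $H$ is proper, the family $\Phi_H(\zeta)+a(q)$ solves $F$ and has degree $\deg H$. In both cases the output map is $b(q,\zeta^+)$. Hence, for single-valued $F$ and $Q=\mathbb R^n$, a reformulation into a problem with (E), or into a proper problem of nonzero degree, is automatically exact.

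## 4. Slow growth and strictly copositive reformulations

**Theorem 4.1.** *Let $F$ be cusco. Assume that either*

(i) *$F$ is proper, $\deg F=\pm1$ and $Q=\mathbb R^n$, or*

(ii) *$F$ has* (E) *on the closed convex set $Q$.*

*Then there are an increasing homeomorphism $\ell$ of $\mathbb R_+$, with $\ell(\lambda r)/\ell(r)\to1$ as $r\to+\infty$ for each $\lambda>0$, and a continuous $H:\mathbb R_+^{4n+1}\to\mathbb R^{4n+1}$ such that*
$$\langle H(z),z\rangle\ge\tfrac12\ell(|z|)|z|,\qquad H(z)-\ell(|z|)\frac z{|z|}\to0\quad\text{as }|z|\to+\infty, \tag{3}$$
*and such that $a(q)=(-q,q,-1,0,0)$ and a coordinate projection $b$ reformulate $F$ into $H$ over $Q$. The reformulation can be chosen exact if $\mathcal S(\cdot,F)$ is bounded on bounded subsets of $Q$, in particular in case* (i).

**Proof.** Take the family $\Phi_F(\xi)+q$ in case (i), and the family of Lemma 2.4 in case (ii). Lemma 2.2(b) gives a map $h$ whose fixed points $\xi=h(q,\xi)$ satisfy $\xi^+\in\mathcal S(q,F)$. Under the boundedness assumption, all solutions arise in this way. Extend $h$ to all $q\in\mathbb R^n$ by first projecting $q$ onto $Q$. After enlarging $\rho$, we still have $|h(q,\xi)|\le\rho(|q|)$.

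Let $\ell$ be the inverse of $\varphi(t)=4t\exp(t)\rho(t)^2$, and put $r_1=\varphi(1)$. For $\lambda\ge1$ we have $\varphi(t+\ln\lambda)\ge\lambda\varphi(t)$, so $0\le\ell(\lambda r)-\ell(r)\le\ln\lambda$. This gives the slow growth of $\ell$. Also $\rho(\ell(r))\le\sqrt r/2$ for $r\ge r_1$.

Write $z=(u,u',s,x,x')$, where $s$ is a scalar and the other blocks lie in $\mathbb R^n_+$. Set $H(0)=0$. For $z\ne0$ put
$$\kappa=\frac{\ell(|z|)}{|z|},\qquad\hat h=h\big(\kappa(u-u'),\,x-x'\big),$$
$$J(z)=\min\{1,|z|/r_1\}\,(0,0,0,\hat h^+,\hat h^-),\qquad H(z)=\kappa\,(z-J(z)).$$
Since $\kappa|u-u'|\le\ell(|z|)$, we have $|\hat h|\le\rho(\ell(|z|))$. Hence $|J(z)|\le\sqrt{|z|}/2$ for $|z|\ge r_1$, and $|J(z)|\le|z|/2$ for all $z$. Together with $\ell(r)\le\ln r$ for $r\ge r_1$, these estimates give (3) and the continuity of $H$ at $0$.

Let $z\in\mathcal S(a(q),H)$ with $q\in Q$. The entry $-1$ of $a(q)$ excludes $z=0$. The first three blocks of the complementarity conditions say that
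$$\kappa u=q^+,\qquad\kappa u'=q^-,\qquad\kappa s=1.$$
So $\ell(|z|)\ge1$, that is, $|z|\ge r_1$. The last two blocks then say that $x=\hat h^+$ and $x'=\hat h^-$, where $\hat h=h(q,x-x')$. Thus $\xi=x-x'$ is a fixed point and $x=\xi^+\in\mathcal S(q,F)$. We take $b(q,z)=x$.

Conversely, let $\xi=h(q,\xi)$. There is $r>|\xi|$ with $\ell(r)^2(1-|\xi|^2/r^2)=1+|q|^2$. With $\kappa=\ell(r)/r$, the vector $z=(q^+/\kappa,q^-/\kappa,1/\kappa,\xi^+,\xi^-)$ has norm $r$ and belongs to $\mathcal S(a(q),H)$. □

By (3), $H_\ell^\infty(v)=v/|v|$ for $v\ne0$. So $H$ falls under the strictly copositive case [10, Theorem 4.10]. By Proposition 2.5, Theorem 4.1 applies to each of the classes listed there, over every closed convex subset of $P$.

**Theorem 4.2.** *Let $F$ be cusco, and either proper or single-valued. The following assertions are equivalent:*

(a) *$F$ is proper and $\deg F=\pm1$;*

(b) *$F$ has an exact reformulation over $\mathbb R^n$ into a continuous $H$ satisfying* (3) *for some $\ell$ as in Theorem 4.1, with $a$ affine and $b$ a coordinate projection;*

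(c) *$F$ has a reformulation $(a,b)$ over $\mathbb R^n$ into some cusco mapping having* (E) *on $a(\mathbb R^n)$.*

**Proof.** (a) ⟹ (b): This is Theorem 4.1.

(b) ⟹ (c): By (3), every $z\in E(p)$ satisfies $\ell(|z|)\le2|p|$.

(c) ⟹ (a): Apply Remark 3.3 and Theorem 3.1 or 3.2 with $D=1$. □

## 5. The linear case

For matrices we want the new problem and both maps $a,b$ to be linear. Call a row of a square matrix *plain* if it is nonnegative and its diagonal entry is positive. A matrix whose rows are all plain is strictly copositive. We consider matrices
$$N=\begin{pmatrix}N_{11}&N_{12}\\N_{21}&M_0\end{pmatrix},\qquad N_{11}\ge0\text{ with positive diagonal},\quad N_{12}\ge0, \tag{4}$$
and call $M_0$, which may be empty, the *corner* of $N$.

**Lemma 5.1.** *The matrix* (4) *is in $\mathbf R_0$ if and only if $M_0$ is. In that case $\deg N=\deg M_0$.*

**Proof.** A positive variable with a plain row has positive slack in the homogeneous problem. Hence $\mathcal S(0,N)=\{0\}\times\mathcal S(0,M_0)$. This remains true along the segment from $N$ to $I\oplus M_0$, so the degree is constant on it. □

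**Lemma 5.2.** *Let $p\in\mathbb R^j$, and let $\theta$ differ from all sums $p(\alpha)=\sum_{i\in\alpha}p_i$, including the empty one. Then*
$$M(p,\theta)=\begin{pmatrix}-I&\mathbf 1\\p^\top&-\theta\end{pmatrix}\in\mathbf R_0,\qquad\deg M(p,\theta)=\sum_{\alpha:\,p(\alpha)>\theta}(-1)^{|\alpha|}.$$
*If $r\ge2$, $\delta\ge1$ is an integer and $2^{r-2}\ge(r-1)\delta$, then some $\mathbf R_0$-matrix of order $r$ has degree $\pm\delta$.*

**Proof.** Write the unknown as $(x,s)$, and let the constant term be $(0,q_0)$. The first $j$ rows say that $x=s\mathbf 1_\alpha$ for some $\alpha$. The last slack is then $s(p(\alpha)-\theta)+q_0$.

For $q_0=0$ only the zero solution exists. For $q_0=-1$ there is one strictly complementary solution for each $\alpha$ with $p(\alpha)>\theta$. Its principal minor is $(-1)^{|\alpha|}(p(\alpha)-\theta)$. This proves the formula.

Now let $j=r-1$, and take $p$ close to $\mathbf 1$ with distinct subset sums. As $\theta$ decreases from $+\infty$, the degree starts at $0$ and changes in steps of $\pm1$. At $\theta=i-\frac12$ it equals $(-1)^i\binom{j-1}{i-1}$. The largest of these binomial coefficients is at least $2^{r-2}/(r-1)$. □

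A *circuit* is a finite sequence of *gates*, each the positive part of a linear form in the inputs and the earlier gates. A conewise linear function is a maximum of minima of linear forms [21], and $\max\{u,v\}=u+(v-u)^+$. So it is a linear form in the inputs and gates of some circuit.

**Lemma 5.3.** *Let $M_0\in\mathbf R_0$, possibly empty, and let $M_1=M_0\oplus I$ have order $\nu$. Let $h:\mathbb R^n\times\mathbb R^\nu\to\mathbb R^\nu$ and $f:\mathbb R^n\times\mathbb R^\nu\to\mathbb R^n$ be conewise linear, with $h(0,\cdot)=0$. Then there are matrices $A,B$ and a matrix $N$ of the form* (4), *with corner $M_0$ and with unit diagonal in $N_{11}$, having the following property. For every $q$ there is a bijection $z\mapsto y$ from $\mathcal S(Aq,N)$ onto*
$$Y(q)=\{y:\Phi_{M_1}(y)=h(q,y)\},$$
*under which $Bz=f(q,y)^+$.*

**Proof.** Put $t=\|q\|$. Since $h$ is Lipschitz and $h(0,\cdot)=0$, we have $\|h(q,y)\|\le Ct$ for some $C$. Take a circuit with inputs $q,t,y$ that computes $h$ and $f$. Append gates for $f^+$ and for $\vartheta=(Ct\mathbf 1+h)^+$.

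*Step 1: an equivalent system.* The unknowns are $x,\eta\in\mathbb R^\nu$ and the gates. They are subject to
$$x\in\mathcal S(\eta-Ct\mathbf 1,M_1),\qquad\eta=(2Ct\mathbf 1-\vartheta)^+, \tag{5}$$
and to the gate equations, in which $y$ stands for the expression $x-(M_1x+\eta-Ct\mathbf 1)$.

The first condition in (5) gives $x=y^+$ and $\Phi_{M_1}(y)=Ct\mathbf 1-\eta$. The second gives $\eta=Ct\mathbf 1-h(q,y)$. So $y\in Y(q)$. Conversely, these formulas and the circuit produce exactly one solution of the system from each $y\in Y(q)$.

*Step 2: removing positive coefficients.* From (5) and $\vartheta\ge0$ alone we get $0\le\eta\le2Ct\mathbf 1$. As $M_1\in\mathbf R_0$, we then get $\|x\|\le C't$ for a constant $C'$. Choose $L$ so that all such $x,\eta$, and all gate values computed from them, are at most $Lt$.

For each scalar unknown $u$ introduce a new unknown
$$\bar u=(Lt-u)^+,\qquad\text{so that}\quad Lt-\bar u=\min\{u,Lt\}.$$
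In the gate equations, replace each $u$ that has a positive coefficient by $Lt-\bar u$. The bounds on $x,\eta$ still hold for every solution of the new system. By induction along the circuit, every gate takes its correct value, which is at most $Lt$. So the solutions are unchanged.

Finally add an unknown $\zeta_0=t^+$, and write each negative multiple of $t$ as a multiple of $\zeta_0$. The entries of $x$ belonging to the block $I$ satisfy $x_i=(Ct-\eta_i)^+$. Hence every unknown, except the entries of $x$ belonging to $M_0$, has an equation
$$\zeta_j=\big(\beta_jt+a_j(q)-X_j\big)^+. \tag{6}$$
Here $\beta_j\ge0$, $a_j$ is linear, and $X_j$ is a nonnegative linear combination of unknowns other than $\zeta_j$.

*Step 3: removing $t$.* Let $\lambda_1,\dots,\lambda_{2n}$ be the linear forms $\pm q_i$, so that $t=\max_i\lambda_i(q)$. For each unknown in (6), replace $\zeta_j$ everywhere by $\sum_{i=1}^{2n}z_{ji}$, and replace (6) by
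$$z_{ji}=\Big(\beta_j\lambda_i(q)+a_j(q)-X_j-\sum_{k<i}z_{jk}\Big)^+,\qquad i=1,\dots,2n. \tag{7}$$
Induction on $i$ gives
$$\sum_{k\le i}z_{jk}=\max_{k\le i}\big(\beta_j\lambda_k(q)+a_j(q)-X_j\big)^+.$$
Since $\beta_j\ge0$, this is (6) when $i=2n$. The $z_{ji}$ are uniquely determined, so the solutions correspond bijectively.

An equation $z=v^+$ means $z\ge0$, $z-v\ge0$ and $z(z-v)=0$. So each equation (7) is a complementarity condition with a nonnegative row, diagonal entry one, and a constant term linear in $q$. The remaining rows come from the block $M_0$ in (5) and have zero constant term. The gates $f^+$ are sums of the new variables, which defines $B$. □

From now on $Q$ is a polyhedral convex cone with nonempty interior. The next lemma isolates one proper component.

**Lemma 5.4.** *Let $V$ be a proper component for the matrix $M$ and the cone $Q$. There is a conewise linear $\Phi_V:\mathbb R^n\to\mathbb R^n$, vanishing only at $0$ and of degree $d_V$, such that*
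$$q\in Q,\ \ \Phi_V(\xi)+q=0\quad\Longrightarrow\quad\Phi_M(\xi)+q=0.$$

**Proof.** If $Q=\mathbb R^n$, take $\Phi_V=\Phi_M$. Otherwise fix $q_0\in\operatorname{int}Q$ and write $Q=\{\omega\ge0\}$, where $\omega$ is the minimum of finitely many linear forms, each equal to one at $q_0$.

For each closed orthant $O$, the map $\Phi_M$ is linear on $O$, so $O\cap U$ is convex. Hence $V$ is a union of some of these sets. Suppose that $0\ne v\in\overline V$ and $\Phi_M(v)=0$. Then $v\in O$ for an orthant with $\emptyset\ne O\cap U\subseteq V$. For $\xi\in O\cap U$, the half-line $\xi+\mathbb R_+v$ lies in $V$ and has constant image. This contradicts properness. So $\Phi_M$ has no nonzero zero in $\overline V$.

Let $\lambda_0=0$ on $V$ and $\lambda_0=\omega(-\Phi_M)^+$ elsewhere. On each closed orthant, $\lambda_0$ is either identically zero or identically $\omega(-\Phi_M)^+$. So it is conewise linear, and it vanishes on $\overline V$. With the distance taken in the maximum norm, put
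$$\Phi_V(\xi)=\Phi_M(\xi)+\big(\lambda_0(\xi)+\operatorname{dist}(\xi,V)\big)q_0.$$
This map is conewise linear and equals $\Phi_M$ on $\overline V$. Outside $\overline V$ we have $\omega(-\Phi_V(\xi))\le-\operatorname{dist}(\xi,V)<0$. Thus, for $q\in Q$, the zeros of $\Phi_V+q$ are the zeros of $\Phi_M+q$ in $\overline V$. Taking $q=0$ shows that $\Phi_V$ vanishes only at $0$. Taking $q\in\operatorname{int}Q$ shows that its degree is $d_V$. □

**Theorem 5.5.** *Let $M$ be any square matrix and $Q$ a polyhedral convex cone with nonempty interior. Let $M_0\in\mathbf R_0$, possibly empty, have degree $D\ne0$. The following assertions are equivalent:*

(a) *$D$ is a multiple of $\delta(M,Q)$;*

(b) *$M$ has a linear lift over $Q$ into a matrix of the form* (4) *with corner $M_0$ and with unit diagonal in $N_{11}$;*

(c) *some family of degree $D$ over $Q$ solves $M$.*

*If $Q=\mathbb R^n$ and $|D|=\delta(M,Q)$, the lift can be chosen so that $B$ is a bijection from $\mathcal S(Aq,N)$ onto $\mathcal S(q,M)$ for every $q$.*

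**Proof.** (b) ⟹ (c) follows from Lemma 5.1 and Remark 3.3, and (c) ⟹ (a) from Theorem 3.2.

(a) ⟹ (b): Write $D=\sum_{i=1}^l\varepsilon_id_{V_i}$, with signs $\varepsilon_i$ and proper components $V_i$, repetitions being allowed. Choose $\nu$ larger than $n$ and than the order of $M_0$, and let $M_1=M_0\oplus I$ have order $\nu$. On $\mathbb R^n\times\mathbb R^{\nu-n}$ define
$$\psi_i(\xi,u)=(\Phi_{V_i}(\xi),\varepsilon_iu_1,u_2,\dots,u_{\nu-n}).$$
This map vanishes only at $0$ and has degree $\varepsilon_id_{V_i}$.

Choose $R$ so that $\|\psi_i(y)\|\ge2$ for $\|y\|\ge R$ and all $i$. Place disjoint cubes $C_i=c_i+[-R,R]^\nu$ in the interior of a cube $C=[-R',R']^\nu$, where $R'$ is so large that $\|\Phi_{M_1}(y)\|\ge2$ for $\|y\|\ge R'$. Set
$$\psi(y)=\psi_i(y-c_i)\ \text{ on }C_i,\qquad\psi(y)=\Phi_{M_1}(y)\ \text{ for }\|y\|\ge R'.$$

The region $X=C\setminus\bigcup_i\operatorname{int}C_i$ is connected, and the total degree of $\psi$ on $\partial X$ is $D-\sum\varepsilon_id_{V_i}=0$. By Hopf's theorem, $\psi$ has a zero-free extension to $X$. After multiplying it by $\max\{1,2/\|\psi\|\}$, its norm is at least $2$. Now interpolate it on a fine triangulation of $X$ on whose boundary simplices $\psi$ is affine. We obtain a continuous piecewise affine $\psi$ on $\mathbb R^\nu$, with the prescribed values and with $\|\psi\|>1$ outside the cubes $C_i$. Choose also a continuous piecewise affine $f_0:\mathbb R^\nu\to\mathbb R^n$ with $f_0(c_i+(\xi,u))=\xi$ on each $C_i$.

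Let $\Sigma$ be the boundary of the box $\{\|q\|\le1,\ \|y\|\le R'+1\}$. For $(q,y)\in\Sigma$, let $\chi(q,y)$ be obtained by truncating each coordinate of $q$ to $[-m,m]$, where $m=R'+1-\|y\|$. On $\Sigma$ put
$$g(q,y)=\psi(y)+(\chi(q,y),0),\qquad f(q,y)=f_0(y).$$
We have $\|\chi\|\le1$, and $\chi=q$ when $y\in C$. So the zeros of $g$ on $\Sigma$ are exactly the points
$$\big(q,\ c_i+(\xi,0)\big),\qquad\|q\|=1,\quad\Phi_{V_i}(\xi)+q=0, \tag{8}$$
and at such a point $f=\xi$.

Extend $g$ and $f$ from $\Sigma$ by positive homogeneity. Both become conewise linear, and $g(0,y)=\Phi_{M_1}(y)$. Apply Lemma 5.3 with $h(q,y)=\Phi_{M_1}(y)-g(q,y)$. The graph of $Y$ consists of the origin and the positive multiples of the points (8). By Lemma 5.4, $f(q,y)^+\in\mathcal S(q,M)$ whenever $q\in Q$ and $y\in Y(q)$. This proves (b).

If $Q=\mathbb R^n$ and $|D|=\delta(M,Q)$, take $l=1$ and $\Phi_{V_1}=\Phi_M$. Then $y\mapsto f(q,y)^+$ is a bijection from $Y(q)$ onto $\mathcal S(q,M)$. □

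Taking $M_0$ empty and using Remark 3.3, we obtain the linear counterpart of Theorem 4.2.

**Corollary 5.6.** *Let $M$ and $Q$ be as in Theorem 5.5. The following assertions are equivalent:*

(a) *$\delta(M,Q)=1$;*

(b) *$M$ has a linear lift over $Q$ into a nonnegative matrix with unit diagonal;*

(c) *$M$ has a reformulation $(a,b)$ over $Q$ into some cusco mapping having* (E) *on $a(Q)$.*

*For $Q=\mathbb R^n$ they hold exactly when $M\in\mathbf R_0$ and $\deg M=\pm1$. The lift can then be chosen bijective.*

The integer $\delta$ also measures the distance from this situation. Let $\mu(M,Q)$ be the least number of non-plain rows in an $\mathbf R_0$-matrix of nonzero degree into which $M$ has a linear lift over $Q$.

**Corollary 5.7.** *Let $M,Q$ be as in Theorem 5.5 and put $\delta=\delta(M,Q)$. If $\delta=0$, no such lift exists. If $\delta\ge1$, then $\mu(M,Q)$ is the least order of an $\mathbf R_0$-matrix whose degree is a nonzero multiple of $\delta$. In particular,*
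$$\log_2\delta\le\mu(M,Q)\le\log_2\delta+O(\log\log\delta)\qquad(\delta\to+\infty),$$
*with an absolute constant in the error term.*

**Proof.** Let $M$ lift into an $\mathbf R_0$-matrix of nonzero degree with $r$ non-plain rows. By Lemma 5.1, these rows determine an $\mathbf R_0$ corner of order $r$ with the same degree. By Theorem 3.2, that degree is a multiple of $\delta$. The converse is Theorem 5.5. The degree of a matrix of order $r$ is a sum of at most $2^r$ signs, which gives the lower bound. Lemma 5.2 gives the upper bound. □

**Example 5.8.** By Lemma 5.2, the $\mathbf R_0$-matrices
$$M'=\begin{pmatrix}-1&1\\3&-2\end{pmatrix},\qquad M''=\begin{pmatrix}-1&0&0&1\\0&-1&0&1\\0&0&-1&1\\1&1&1&-3/2\end{pmatrix}$$
have degrees $-1$ and $2$. Both problems are therefore solvable for all $q$.

The matrix $M'$, which appears in [13], belongs to no class $\mathbf G(d)$, since an $\mathbf R_0$-matrix in $\mathbf G(d)$ has degree one. Still, it has a bijective linear lift into a nonnegative matrix with unit diagonal. In contrast, no continuous reformulation over $\mathbb R^4$, in any dimension, brings $M''$ under Proposition 2.5 or into a linear problem without secondary rays.

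## 6. Some size results

The proof of Theorem 5.5 gives no bound on the order of $N$. In the absence of secondary rays, Hopf's theorem can be replaced by a formula.

**Theorem 6.1.** *From a rational $n\times n$ matrix $M$ and a rational $d>0$, one can compute in polynomial time matrices $A,B$ and a nonnegative matrix $N$ with unit diagonal, of order $O(n^2)$, such that*
$$\emptyset\ne B\,\mathcal S(Aq,N)\subseteq\mathcal S(q,M)$$
*for every $q\in\mathbb R^n$ for which $E(q)$ is bounded. If $\mathcal S(q,M)$ is bounded too, then $B$ is a bijection between the two solution sets. The inclusion holds, in particular, for all $q\in\mathcal S(0,M)^*$ when $M\in\mathbf G(d)\cap\mathbf T$.*

**Proof.** Take $R_*$ from Lemma 2.6 and put $R=R_*+1$. Choose rational $C_1,C_2$ with $C_1d_i>R$ and $C_2d_i>C_1\sum_j|M_{ij}|+1$ for all $i$. For $v\ge0$, let $[u]_v=u^+-(u-v)^+$ be the truncation of $u$ to $[0,v]$, taken componentwise. With $t=\|q\|$ and $y=(x,\tau)$, set
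$$h(q,y)=\Big(\big[x-(Mx+q+\tau d)\big]_{C_1t},\ \big[\tau+\langle d,x\rangle-Rt\big]_{C_2t}\Big),\qquad f(q,y)=x.$$
Apply Lemma 5.3 with $M_0$ empty, so that $Y(q)$ is the set of fixed points of $h(q,\cdot)$. The circuit has $O(n)$ gates and bounded depth, and $C=\max\{C_1,C_2\}$ is admissible. So $L$ has polynomial encoding length, $N$ has order $O(n^2)$, and the construction takes polynomial time. As $\deg N=1$, the set $\mathcal S(Aq,N)$ is nonempty.

For $q=0$ the only fixed point is $0$, and the assertions are clear. Let $q\ne0$, and let $(x,\tau)$ be a fixed point. If $\tau=C_2t$, then $Mx+q+\tau d>0$. This gives $x=0$ and then $\tau=[\tau-Rt]_{C_2t}<\tau$, which is absurd. So $\tau<C_2t$. It follows that $\langle d,x\rangle\le Rt$, with equality if $\tau>0$. Hence $x_i<C_1t$ for all $i$, and $x\in\mathcal S(q+\tau d,M)$.

If $E(q)$ is bounded, Lemma 2.6 forces $\tau=0$. If $\mathcal S(q,M)$ is bounded too, the same lemma shows that every solution $x$ satisfies $\langle d,x\rangle\le R_*t$, so that $(x,0)$ is a fixed point. The last assertion follows from Proposition 2.5(d) with $c(t)=t$. □

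This bound is unlikely to extend to all matrices of degree $\pm1$. Recall from [9] that a GapP function is the difference of two #P functions. The class $\mathsf C_=\mathsf P$ consists of the zero sets of GapP functions.

**Theorem 6.2.** (a) *It is $\mathsf C_=\mathsf P$-hard to decide whether an integer $\mathbf R_0$-matrix satisfies the conditions of Corollary 5.6 with $Q=\mathbb R^n$.*

(b) *Suppose that every integer matrix satisfying these conditions has a linear lift over $\mathbb R^n$ into a nonnegative matrix $N$ with unit diagonal, with $(N,A,B)$ rational and of polynomial encoding length. Then the polynomial hierarchy collapses to $\Sigma_3^p$.*

**Proof.** (a): Let $k$ be a GapP function and $u$ an input. The function $1+3k$ is also in GapP. The parsimonious Cook–Levin reduction yields, in polynomial time, a formula $\varphi$ in conjunctive normal form with three literals per clause such that
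$$\sum_{X\text{ satisfying }\varphi}(-1)^{X_1}=1+3k(u).$$
This number is $\pm1$ exactly when $k(u)=0$.

We encode $\varphi$ by linear equations in $0$–$1$ unknowns. For each variable, impose $X_i+X_i'=1$, where $X_i'$ represents the negated literal. For each clause take three new unknowns with $Y_1+Y_2+Y_3=1$, and require the sum of its literals to equal $Y_1+2Y_2+3Y_3$. Add one more unknown with $X_0=X_1$. The solutions correspond bijectively to the satisfying assignments, and the number of ones in a solution is $X_1$ plus a constant.

On $0$–$1$ vectors, the two sides of each equation differ by at most $6$. Adding the equations with weights $1,10,10^2,\dots$ therefore gives one equivalent equation $\langle p',W\rangle=m$ with integer data, where $W$ collects all the unknowns. Put $p=(p',1)$ and $\theta=m+\frac12$. In Lemma 5.2, pair each subset not containing the last index with its union with that index. This gives
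$$\deg M(p,\theta)=-\sum_{\alpha:\,p'(\alpha)=m}(-1)^{|\alpha|}=\pm\big(1+3k(u)\big).$$
Doubling the last row makes the matrix integral and preserves the degree. Now apply Corollary 5.6.

(b): Under the hypothesis, the problem in (a) is in $\Sigma_2^p$. Indeed, guess $(N,A,B)$ and check that $N$ is nonnegative with unit diagonal. Then verify that there is no pair $(q,z)$ with $z\in\mathcal S(Aq,N)$ and $Bz\notin\mathcal S(q,M)$. The existence of such a pair is an existential statement about linear inequalities, so the verification is in coNP. By Corollary 5.6, a successful guess certifies a positive instance.

Thus $\mathsf C_=\mathsf P\subseteq\Sigma_2^p$. By Toda's theorem [22], the polynomial hierarchy is contained in $\mathsf P^{\#\mathsf P}$. The answers of a #P oracle can be guessed and then checked with a $\mathsf C_=\mathsf P$ oracle. So the hierarchy is contained in $\mathsf{NP}^{\mathsf C_=\mathsf P}\subseteq\Sigma_3^p$. □

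## Conclusion

Among proper cusco problems with arbitrary constant term, reformulation gives strict copositivity and the truncation argument exactly the same reach: the problems of degree $\pm1$. The classes of Proposition 2.5 are copositive after adding variables, over every closed convex set of admissible constant terms, whereas a problem of degree two is not. For matrices over polyhedral cones with nonempty interior, $\delta(M,Q)$ decides the question and determines how many non-plain rows a lift of nonzero degree needs. Two questions are left open. One is a characterization for multivalued mappings that are not proper. The other is whether the new problem can always be taken symmetric, so that it is the Karush–Kuhn–Tucker system of a coercive minimization problem.
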